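# Reconstructing high-dimensional free energy surfaces of short-range systems from locally sampled mean forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of a high-dimensional free energy surface can be recovered from noisy mean forces collected in a small part of the space of collective variables (CVs). The system has $N$ angular coordinates indexed by sites of $\mathbb Z^D$, uniformly analytic finite-range interactions, and $M$ local CVs. The walkers may be steered adaptively and may stay forever in one small box of fixed side length. We require that they receive independent noise of fixed size in each coordinate, and that the restrained measures in the box satisfy a uniform logarithmic Sobolev inequality. Then $\varepsilon^{-C}\log M$ short restrained simulations give the mean force, to accuracy $\varepsilon$ in each component, at all points joined to the box by a path of bounded length along which the inequality persists. With no mixing assumption outside the box, $\exp(C\varepsilon^{-D})$ simulations give the entire surface to accuracy $\varepsilon N$. This number is independent of $M$ and $N$. For general bounded force noise, examples show that the factor $\log M$ in the first bound and an exponential dependence on $1/\varepsilon$ in the second cannot be removed.

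## 1. Introduction

Surrogates for molecular systems are built from simulations that cannot be run wherever one likes. A standard instance is the free energy surface (FES) over $M$ collective variables (CVs). Its gradient is measured point by point with restrained molecular dynamics (MD), and the points must be reached by walkers. Two obstacles arise: (I) barriers keep the walkers in a small part of the CV space; (II) for large $M$, no affordable sample covers that space. Smoothness alone does not remove the second obstacle, since uniform approximation needs exponentially many samples even when all derivatives are bounded by one [2].

Umbrella sampling [3], metadynamics [4] and the adaptive biasing force method [5] attack the first obstacle by pushing the system over the barriers. The convergence theory of the last method [6] assumes that the system equilibrates quickly once the CVs are fixed, in the sense of a uniform logarithmic Sobolev inequality. Single-sweep methods [7] and reinforced dynamics [8] fit a surrogate to the mean forces gathered during exploration. For the second obstacle, adaptive solvers for differential equations concentrate their samples where the residual is large [9].

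Lyu and Lei [1] combined the two ideas in consensus-based adaptive sampling (CAS), and reported accurate surfaces with up to 30 CVs. Their analysis treats the sampling step for a quadratic residual. It leaves two questions open. How many restrained simulations does the whole construction need as $M$ grows? Must the walkers visit the regions where the surrogate will be used?

We answer both questions for uniformly analytic finite-range systems. Suppose the walkers move in a box where the restrained measures satisfy a uniform logarithmic Sobolev inequality, and receive independent noise in each coordinate, as CAS walkers do. The box may fill an exponentially small fraction of the CV space. We prove the following.

1. From $\varepsilon^{-C}\log M$ simulations one computes a polynomial whose gradient is $\varepsilon$-accurate on every segment from the center of the box along which the inequality holds. If it holds everywhere, the accuracy is uniform on the whole CV space, however many wells the FES has. The same data allow continuation along curved paths of bounded length.
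2. With no mixing assumption outside the box, $\exp(C\varepsilon^{-D})$ simulations determine the FES everywhere, to accuracy $\varepsilon$ per microscopic coordinate. Here $D$ is the spatial dimension. This includes regions beyond phase transitions, where restrained MD itself would fail.
3. For forces observed with bounded additive noise, the factor $\log M$ in the first result is necessary, and the exponent must grow as the box shrinks. In the second result, $e^{c/\varepsilon}$ simulations can be necessary already for $D=2$.

The constants depend on the local interactions, the logarithmic Sobolev constant and the walker noise, but not on the size of the system. The main step is to show that fast equilibration at a single CV value forces the Taylor series of the mean force there to concentrate on few clusters of CVs. These Taylor coefficients can be estimated from the walkers and then resummed far from where they were measured.

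## 2. Methods

### 2.1. Free energy and mean forces

Let $\Lambda\subset\mathbb Z^D$ be a set of $N$ sites. Let $d$ be the maximum-norm distance and $\Lambda(j,R)=\{k\in\Lambda:d(j,k)\le R\}$. Each site carries an angle $r_j\in\mathbb T=\mathbb R/2\pi\mathbb Z$. Each site of a subset $\mathcal C$ of size $M$ also carries a CV value $z_j$, and $\Gamma=[-\pi,\pi]^{\mathcal C}$. Distances and lengths in CV space refer to $|\cdot|_\infty$, so $\Gamma$ has diameter $2\pi$ for every $M$.

Let $H(r,z)$ be the restrained energy in units of $k_BT$. The FES $A$ and the mean force $F$ are given by
$$
Z(z)=\int e^{-H(r,z)}dr,\quad \mu_z(dr)=\frac{e^{-H(r,z)}}{Z(z)}dr,\quad A=-\log Z,\quad F=-\nabla A=-\mu_z(\nabla_zH).\tag{2.1}
$$

**Assumption 2.1.** $H=\sum_{j\in\Lambda}H_j$, where the real function $H_j$ depends only on the variables at sites of $\Lambda(j,\ell)$. It extends holomorphically, with $|H_j|\le K$, to the complex points within distance $\rho_*\le1$ of $\mathbb T^\Lambda\times\Gamma$.

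An example is a short-range analytic potential plus the periodic restraint $k\sum_j(1-\cos(s_j(r)-z_j))$ on local analytic CVs $s_j$. Then $F$ is the force that restrained MD measures at stiffness $k$. Several coordinates per site, or periodic boundaries, are covered by relabeling sites and enlarging $\ell$.

We model restrained MD by the overdamped dynamics
$$
dr=-\nabla_rH(r,z)\,dt+\sqrt2\,dW_t .\tag{2.2}
$$
For $\lambda>0$, the *accessible region* $\Gamma_\lambda$ is the set of $z\in\Gamma$ for which
$$
\mu_z(f^2\log f^2)-\mu_z(f^2)\log\mu_z(f^2)\le\frac2\lambda\,\mu_z(|\nabla f|^2)\quad\text{for all smooth }f.\tag{2.3}
$$
We call a failure of (2.3) a *hidden barrier*. This is different from a barrier of $A$. Adding to $H$ a short-range function of $z$ alone adds that function to $A$ and leaves every $\mu_z$ unchanged. Thus $\Gamma_\lambda=\Gamma$ is compatible with exponentially many wells.

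### 2.2. Sampling formulation and main result

The walkers produce points $z_1,\dots,z_n$ in a box $\Gamma_0=\prod_jI_j\subset\Gamma$ with center $z^0$. Let $\mathcal F_{t-1}$ be the history before the $t$-th point. For $0<\sigma\le1/2$, we call the sampler *$\sigma$-spread* if, given $\mathcal F_{t-1}$, the coordinates of $z_t$ are independent, with known densities $\nu_{t,j}$ satisfying
$$
\nu_{t,j}\ge\sigma\quad\text{on an interval }[a_{t,j}-\sigma,a_{t,j}+\sigma]\subset I_j .\tag{2.4}
$$
The densities and the centers $a_t$ may depend on the history in any way.

A CAS walker [1] moves by a drift computed from earlier data, plus Gaussian noise of fixed variance in each coordinate. Wrap each coordinate modulo $2\pi$, or reflect it into $I_j$, and list the walkers one at a time. The resulting sampler is $\sigma$-spread, with $\sigma$ depending only on that variance and the shortest side of $\Gamma_0$. This holds for any drift and any number of walkers. Uniform sampling from a cube of side $2\sigma$ is another example.

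At $z_t$ we observe a force estimate $Y_t\in\mathbb R^{\mathcal C}$ with
$$
|Y_t|_\infty\le B_0,\qquad \big|\mathbb E[Y_t\mid\mathcal F_{t-1},z_t]-F(z_t)\big|_\infty\le\zeta .\tag{2.5}
$$
Throughout, $C$ and $c$ denote positive constants that depend only on $D,\ell,K,\rho_*,\lambda,\sigma,B_0$ and may change between occurrences. If $z_t\in\Gamma_\lambda$, Lemma 2.3 below shows that $Y_t=-\nabla_zH(r(\tau),z_t)$ satisfies (2.5) with $\zeta=Ce^{-c\tau}$. Here $r(\tau)$ is the result of one run of (2.2) of length $\tau$, from any initial configuration.

**Theorem 2.2.** *Suppose that Assumption 2.1 holds, that $\Gamma_0\subset\Gamma_\lambda$, that the sampler is $\sigma$-spread, and that the data satisfy (2.5). There is a constant $C$ such that the following hold for all $\varepsilon,\delta\in(0,1/2]$.*

*(i) Let $n\ge\varepsilon^{-C}\log(M/\delta)$ and $\zeta\le\varepsilon^C$. In $\varepsilon^{-C}Mn$ arithmetic operations and density evaluations, one can compute a polynomial $\hat A$ such that, with probability at least $1-\delta$,*
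$$
|\nabla\hat A(z)+F(z)|_\infty\le\varepsilon\quad\text{for all }z\text{ with }[z^0,z]\subset\Gamma_\lambda .
$$

*(ii) Fix $\Upsilon>0$ and let the constant in (i) depend also on $\Upsilon$. With probability at least $1-\delta$, for every curve in $\Gamma_\lambda$ of length at most $\Upsilon$ starting at $z^0$, an explicit estimate computed from the data and the curve gives $F$ at the endpoint to within $\varepsilon$ in each component.*

*(iii) Let $n\ge\exp(C\varepsilon^{-D})\log(1/\delta)$ and $\zeta\le\exp(-C\varepsilon^{-D})$. One can compute a function $\check A$ such that, with probability at least $1-\delta$,*
$$
\sup_{z\in\Gamma}\big|\check A(z)-\big(A(z)-A(z^0)\big)\big|\le\varepsilon N .
$$

The reconstructions use the data, the sampling densities, the site positions and the constants above. They use neither $H$ nor $\Gamma_\lambda$. Runs of length $O(\log(1/\varepsilon))$ suffice in (i) and (ii), and runs of length $O(\varepsilon^{-D})$ suffice in (iii). When $\Gamma_\lambda=\Gamma$, part (i) solves the min-max problem of [1] to accuracy $\varepsilon^2$ per CV:
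$$
\max_q\int_\Gamma|\nabla\hat A+F|^2\,dq\le M\varepsilon^2 ,
$$
where $q$ ranges over all probability measures on $\Gamma$.

### 2.3. Cluster structure of the mean force

In this subsection we fix one point $z\in\Gamma_\lambda$ and write $U=H(\cdot,z)$ and $\mu=\mu_z$. A function has *range $R$ at $j$* if it depends only on the $r_k$ with $k\in\Lambda(j,R)$. Let $P_t$ be the semigroup of (2.2), and let $P^Q_t$ be the semigroup obtained by freezing the coordinates outside $Q$.

We use two standard consequences of (2.3) [10]:
$$
\|P_sf-\mu(f)\|_{L^2(\mu)}\le e^{-\lambda s}\|f\|_{L^2(\mu)},\qquad \|P_sf\|_{L^q(\mu)}\le\|f\|_{L^2(\mu)}\quad\text{for }q=1+e^{2\lambda s}.\tag{2.6}
$$
The first lemma follows an argument of Holley, Stroock and Zegarlinski [11, 12].

**Lemma 2.3.** *There is an integer constant $v\ge1$ with the following property. Let $t\ge R\ge1$, let $g$ have range $R$ at $j$, and suppose $\|g\|_\infty+\sum_k\|\partial_kg\|_\infty\le1$. Then, for $Q=\Lambda(j,(v+2)t)$,*
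$$
\|P_tg-\mu(g)\|_\infty+\|P_t^Qg-\mu(g)\|_\infty\le Ce^{-ct}.
$$

*Proof.* Take two paths $r,r'$ that solve (2.2) at the sites of $Q$ with the same noise, and whose initial values at these sites differ by at most $\Delta$. Let $e_k(s)\le\pi$ be their distance at site $k$. For $k\in Q$,
$$
e_k(s)\le\Delta+C\int_0^s\max_{d(k,l)\le2\ell}e_l(s')\,ds' .
$$
Hence $m(s)=\max_ke_k(s)/(\Delta+\pi e^{-d(k,\Lambda\setminus Q)})$ satisfies $m(s)\le1+v\int_0^sm$, for an integer $v$ that does not depend on $Q$. Gronwall's inequality gives
$$
|g(r(t))-g(r'(t))|\le e^{vt}\Delta+\pi e^{-t}.
$$
Letting $\Delta\to0$ yields $\|P_tg-P_t^Qg\|_\infty\le\pi e^{-t}$.

Now take $\Delta=e^{-(v+1)t}$ and fix $x$. On the set $E=\{y:|y_k-x_k|\le\Delta\text{ for }k\in Q\}$ we have $|P_tg(y)-P_tg(x)|\le5e^{-t}$. The one-site conditional densities of $\mu$ are at least $c$, so $\mu(E)\ge(c\Delta)^{|Q|}\ge e^{-Ct^{D+1}}$. Apply both parts of (2.6) with $s=t/2$, so that $q=1+e^{\lambda t}$. Then
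$$
|P_tg(x)-\mu(g)|\le5e^{-t}+\mu(E)^{-1/q}e^{-\lambda t/2}\le Ce^{-ct}.\qquad\square
$$

Write $|g|_\rho$ for the supremum of a periodic holomorphic function on the strip $|\operatorname{Im}r|_\infty<\rho$. The next lemma says that, to first order, a local change of variables almost removes a local perturbation of $U$.

**Lemma 2.4.** *Let $\bar v=v+3$, let $R$ be a sufficiently large integer, and let $\rho=R^{-D-1}$. To each bounded holomorphic $g$ of range $R$ at $j$ one can assign, linearly, a vector field $u$ and a function $\tilde g$ such that*
$$
g+\nabla U\cdot u-\nabla\cdot u=\mu(g)+\tilde g,\qquad |u_k|_{\rho/2}\le R^C|g|_\rho,\qquad|\tilde g|_{\rho/2}\le Ce^{-cR}|g|_\rho .\tag{2.7}
$$
*The functions $\tilde g$ and $u_k$ have range $\bar vR$ at $j$, and $u_k=0$ for $k\notin\Lambda(j,\bar vR)$.*

*Proof.* Assume $|g|_\rho=1$. With $Q=\Lambda(j,(v+2)R)$, set
$$
u=-\nabla_Q\int_0^RP_t^Qg\,dt,\qquad\tilde g=P_R^Qg-\mu(g).
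$$
The generator of $P^Q_t$ is $\Delta_Q-\nabla_QU\cdot\nabla_Q$, which gives the identity in (2.7). The claims about ranges hold once $R\ge2\ell$.

Let $b=-\nabla_QU$ and $X_s=x+\sqrt2W_s$, where $W$ moves only the coordinates in $Q$. By Girsanov's formula,
$$
P_t^Qg(x)=\mathbb E\Big[g(X_t)\exp\Big(\frac1{\sqrt2}\int_0^tb(X_s)\cdot dW_s-\frac14\int_0^tb(X_s)\cdot b(X_s)\,ds\Big)\Big].
$$
By Itô's formula, the first term in the exponent equals $\frac12(U(x)-U(X_t))+\frac12\int_0^t\Delta_QU(X_s)ds$. The right side is therefore holomorphic for $|\operatorname{Im}x|_\infty<\rho$.

The modulus of the exponential is the mean-one martingale associated with $\operatorname{Re}b$, multiplied by $\exp(\frac14\int_0^t|\operatorname{Im}b|^2)$. Since $|\operatorname{Im}b_k|\le C\rho$, we obtain
$$
|P_t^Qg|_\rho\le\exp(CR|Q|\rho^2)\le C\qquad(t\le R).
$$
Cauchy's estimate now bounds $u$. It also gives $\sum_k\|\partial_kg\|_\infty\le R^C$, so Lemma 2.3 yields $|\tilde g|\le Ce^{-cR}$ at real points. For $|y|_\infty<\rho/2$, apply the three-lines theorem to $s\mapsto\tilde g(x+2sy)$ on $0\le\operatorname{Im}s\le1$. Evaluating at $s=i/2$ gives the last bound. $\square$

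For a finite nonempty set $S$ of sites, define
$$
\omega(S)=\min\prod_m\big(1+d(x_{m-1},x_m)\big)^{2D+2},
$$
where the minimum is over finite closed sequences of sites that visit all of $S$. This weight is at least one and increases with $S$. It satisfies $\omega(S\cup S')\le\omega(S)\omega(S')$ when $S$ and $S'$ intersect.

Deleting a site from a sequence does not increase the product, so the minimum is attained by a cyclic ordering of $S$. Summing over orderings that start at $i$ gives
$$
\sum_{S\ni i,\ |S|=k+1}\omega(S)^{-1/2}\le C_D^k,\qquad C_D=\sum_{x\in\mathbb Z^D}(1+|x|_\infty)^{-D-1}.\tag{2.8}
$$

**Proposition 2.5.** *Under Assumption 2.1 there are constants $B\ge1$ and $0<\eta\le\rho_*/4$ such that, for every $z\in\Gamma_\lambda$, the function $Z$ has no complex zero within distance $\eta$ of $z$, and*
$$
\sum_\alpha\omega(\{i\}\cup\operatorname{supp}\alpha)\,\eta^{|\alpha|}\,\frac{|\partial^\alpha F_i(z)|}{\alpha!}\le B\qquad(i\in\mathcal C).\tag{2.9}
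$$
*In particular, $F$ is holomorphic with $|F|_\infty\le B$ on the complex $\eta$-neighborhood of $\Gamma_\lambda$.*

The bound is a polynomial form of tree decay [13]. The proof combines Moser's transport equation [14] with an iteration of Nash–Moser type [15]. Related real and complex changes of variables are used in lattice field theory [16, 17].

*Proof.* *Step 1: norms.* For series $g=\sum_\alpha g_\alpha(r)w^\alpha$ in variables $w=(w_j)_{j\in\mathcal C}$, set
$$
\|g\|_{j,\rho}=\sum_\alpha\omega(\{j\}\cup\operatorname{supp}\alpha)\,|g_\alpha|_\rho .
$$
This norm is complete and submultiplicative. It dominates $|g|$ when $|w|_\infty\le1$, and it obeys Cauchy's estimates in $r$. Changing the root costs only a polynomial factor:
$$
\|g\|_{k,\rho}\le(1+d(j,k))^{4D+4}\|g\|_{j,\rho}.\tag{2.10}
$$
We say that $V=\sum_{j\in\Lambda}V_j$ has *type $(R,\rho,\gamma)$* if each $V_j$ has range $R$ at $j$ and $\|V_j\|_{j,\rho}\le\gamma$. Range refers only to the variables $r$.

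*Step 2: one improvement.* Put $\chi=2^D$ and $\Theta=(4\chi+1)\bar v$. We claim that there is a constant $C_1$ with the following property. Let $R$ be a large integer, $\rho=R^{-D-1}$ and $\gamma\le R^{-C_1-1}$, and let $V$ have type $(R,\rho,\gamma)$. Then there is a $V^+$ of type
$$
\big(\Theta R,\ \rho/4,\ Ce^{-cR}\gamma+R^{C_1}\gamma^2\big)\tag{2.11}
$$
and a linear map $f\mapsto f^+$ with $1^+=1$. If $f$ has range $R$ at $i$, then $f^+$ has range $\Theta R$ at $i$, and for $|w|_\infty\le1$,
$$
\mu(fe^{-V})=e^{-\mu(V)}\mu(f^+e^{-V^+}),\qquad\|f^+\|_{i,\rho/4}\le(1+R^{C_1}\gamma)\|f\|_{i,\rho}.\tag{2.12}
$$
Only finitely many exponents $C$ occur in the proof of the claim, and none depends on $C_1$. We take $C_1$ larger than all of them, so that each quantity $R^C\gamma$ is at most $1/R$.

Apply Lemma 2.4 to each coefficient of each $V_j$, obtaining series $u^j$ and $\tilde V_j$. Tile $\mathbb Z^D$ by cubes of side $2\bar vR$, and give the cubes $\chi$ colors according to the parities of their indices. For one color, let $u$ be the sum of the $u^j$ over sites $j$ of that color.

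The $\bar vR$-neighborhoods of the cubes of this color cut out disjoint blocks $X\subset\Lambda$ of diameter less than $4\bar vR$. For $k\in X$, the component $u_k$ depends only on $r_X$, and $u_k=0$ outside the blocks. By (2.7) and (2.10),
$$
\|u_k\|_{j,\rho/2}\le R^C\gamma\quad\text{whenever }d(j,k)\le\Theta R.
$$

Let $\Delta=\rho/(4\chi)$ and $\Delta<\rho'\le\rho/2$, and let $g$ have range at most $\Theta R$ at $j$. Expand $g(r+u)=\sum_\beta u^\beta\partial^\beta g/\beta!$. Since $g$ involves at most $R^C$ variables, the terms with $|\beta|=s$ have total norm at most $(R^C\gamma)^s\|g\|_{j,\rho'}$ at width $\rho'-\Delta$. Hence
$$
\begin{aligned}
\|g(r+u)-g\|_{j,\rho'-\Delta}&\le R^C\gamma\,\|g\|_{j,\rho'},\\
\|g(r+u)-g-u\cdot\nabla g\|_{j,\rho'-\Delta}&\le R^C\gamma^2\|g\|_{j,\rho'}.
\end{aligned}\tag{2.13}
$$
The substitution increases the range by at most $4\bar vR$.

The matrix $\nabla u$ is block diagonal. On each block,
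$$
\log\det(I+\nabla u_X)-\operatorname{tr}\nabla u_X=\sum_{s\ge2}\frac{(-1)^{s-1}}s\operatorname{tr}\big((\nabla u_X)^s\big).\tag{2.14}
$$
Rooted at any site of $X$, this series has range $4\bar vR$ and norm at most $R^C\gamma^2$ at width $\rho/2-\Delta$.

For fixed $w$, the integral of a periodic holomorphic function $G$ over the real torus equals that of $G(r+u)\det(I+\nabla u)$. This is Stokes' theorem for the homotopy $r+su(r)$, $0\le s\le1$, which stays in the strip because $|u|_\infty<\Delta$.

We perform this substitution for the $\chi$ colors in turn, always using the fields computed from the original $V$. Suppose that after $m$ colors the exponent is $U+V'$ plus a term independent of $r$, where $V'$ has type $((4m+1)\bar vR,\ \rho/2-m\Delta,\ 2\gamma)$. This holds for $m=0$. Apply the second bound of (2.13) to the local terms of $U$, the first bound to those of $V'$, and (2.14) to the Jacobian. The next exponent is
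$$
U+V'+(\nabla U\cdot u-\nabla\cdot u)+E,
$$
where $E$ has type $((4m+5)\bar vR,\ \rho/2-(m+1)\Delta,\ R^C\gamma^2)$.

By (2.7), the term in parentheses replaces each original $V_j$ of the current color by $\mu(V_j)+\tilde V_j$. The $\tilde V_j$ and the accumulated errors each have norm at most $\gamma$ per site, so the induction continues. After the last color we are left with $\mu(V)$, the $\tilde V_j$, and $\chi$ error terms. This gives (2.11). Let $f^+$ be the result of the same substitutions in $f$. Then (2.13) gives (2.12).

*Step 3: iteration.* Put $R_m=\Theta^mR_0$ and $\gamma_m=R_m^{-C_1-1}$. Fix an integer $R_0$ so large that Step 2 applies and $Ce^{-cR}+R^{-1}\le\Theta^{-C_1-1}$ for all $R\ge R_0$. Then Step 2 turns type $(R_m,R_m^{-D-1},\gamma_m)$ into the corresponding type with index $m+1$.

Start from
$$
V^{(0)}=H(r,z+\eta w)-H(r,z),\qquad f^{(0)}=-\partial_{z_i}H(r,z+\eta w).
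$$
By Cauchy's estimates, $V^{(0)}$ has type $(\ell,\rho_*,C\eta)$, while $f^{(0)}$ has range $2\ell$ at $i$ and norm at most $C$. Choose $\eta$ with $C\eta\le\gamma_0$. The iterates $f^{(m)}$ have norm at most $B:=C\prod_m(1+1/R_m)$, and $|V^{(m)}|\le N\gamma_m\to0$.

By (2.12), $Z(z+\eta w)/Z(z)$ is a nonzero multiple of $\mu(e^{-V^{(m)}})$, which is nonzero for large $m$. Moreover,
$$
F_i(z+\eta w)=\frac{\mu(f^{(m)}e^{-V^{(m)}})}{\mu(e^{-V^{(m)}})}=\lim_{m\to\infty}\mu(f^{(m)})
$$
uniformly for $|w|_\infty\le1$. The Taylor coefficients therefore converge, and Fatou's lemma gives (2.9). $\square$

### 2.4. Reconstruction in the sampled box

We need two approximation tools. The first is a classical resummation by conformal mapping, in the form that underlies Barvinok's interpolation method [18, 19]. Set
$$
\Xi=7C_D/\eta,\qquad\vartheta=1/(2\Xi).
$$

**Lemma 2.6.** *There are explicit numbers $b_{L,k}\in[0,1]$ with the following property. If $g$ is holomorphic with $|g|\le1$ within distance $\vartheta$ of $[0,1]$, and $g_k$ are its Taylor coefficients at $0$, then*
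$$
\Big|g(1)-\sum_{k=0}^Lb_{L,k}\,g_k\Big|\le Ce^{-cL}.
$$

*Proof.* Let $s=\vartheta/3$, $q=1-e^{-1/s}$ and $\varphi(x)=-s\log(1-qx)$. Then $\varphi(0)=0$, $\varphi(1)=1$, and $\varphi$ has nonnegative Taylor coefficients. Let $b_{L,k}$ be the sum of the coefficients of $\varphi^k$ of degree at most $L$.

On the disc $|x|\le(1+q)/(2q)$, whose radius exceeds one, we have $-s\log2\le\operatorname{Re}\varphi\le1+s\log2$ and $|\operatorname{Im}\varphi|\le s\pi/2$. Thus $|g\circ\varphi|\le1$ there. The sum in the lemma is the Taylor polynomial of $g\circ\varphi$ of degree $L$, evaluated at $1$. Cauchy's estimate bounds the remainder. $\square$

The second tool recovers Taylor coefficients from values of one partial derivative; compare [20]. For each multi-index $\alpha\ne0$, fix a site $i(\alpha)\in\operatorname{supp}\alpha$.

**Lemma 2.7.** *Let $|T|\le J$ and $\alpha\in\mathbb N^T$ with $1\le|\alpha|\le J$. There is an explicit polynomial $\psi_{T,\alpha}$, bounded by $100^J$ on $[-1,1]^T$, with the following property. If $\partial_{i(\alpha)}f$ is holomorphic and bounded by $B'$ within distance $20h$ of $a\in\mathbb R^T$, then*
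$$
\Big|h^{1-|\alpha|}\,\mathbb E\big[\partial_{i(\alpha)}f(a+hx)\,\psi_{T,\alpha}(x)\big]-\frac{\partial^\alpha f(a)}{\alpha!}\Big|\le B'h^{1-|\alpha|}2^{-J},\tag{2.15}
$$
*where $x$ is uniform on $[-1,1]^T$.*

*Proof.* Let $p_\beta$, $|\beta|\le J$, be the orthonormal product Legendre polynomials. There are at most $4^J$ of them. By the three-term recurrence, the absolute values of the coefficients of $p_\beta$ sum to at most $5^{|\beta|}$. With $i=i(\alpha)$, let $c_\beta$ be the coefficient of $x^{\alpha-e_i}$ in $p_\beta$, and set $\psi_{T,\alpha}=\alpha_i^{-1}\sum_\beta c_\beta p_\beta$.

This polynomial is bounded by $100^J$ and has $L^2$ norm at most $10^J$. Pairing it with any polynomial of degree at most $J$ returns $\alpha_i^{-1}$ times the coefficient of $x^{\alpha-e_i}$. On the cube, $\partial_if(a+hx)$ differs from its Taylor polynomial of degree $J$ by at most $B'20^{-J}$. This proves (2.15). $\square$

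From now on $h=\min(\sigma,\eta/40)$. For an integer $L\ge1$, we keep the clusters
$$
\mathcal S_L=\{\emptyset\ne S\subset\mathcal C:\ |S|\le L+1,\ \omega(S)\le(2\Xi)^{2L}\}.
$$
This family is closed under taking nonempty subsets. By (2.8), each site lies in at most $e^{CL}$ of its members. They can be listed in $e^{CL}$ steps per site by enumerating the orderings counted in (2.8). For $T\in\mathcal S_L$, set
$$
c_T=\sum_{S\in\mathcal S_L,\ S\supset T}(-1)^{|S\setminus T|}b_{L,|S|-1},\qquad\text{so that}\qquad\sum_{T\ni i}|c_T|\le e^{CL}.\tag{2.16}
$$
Given a product probability measure $\nu$ on $\Gamma_0$, let $A^T(z_T)$ be the average of $A$ over the coordinates outside $T$. The FES is close to a combination of these low-dimensional profiles, with coefficients that do not depend on $\nu$.

**Lemma 2.8.** *If $\Gamma_0\subset\Gamma_\lambda$, then $|\nabla A-\sum_Tc_T\nabla A^T|_\infty\le Ce^{-cL}$ on $\Gamma_0$.*

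*Proof.* Let $A_S=\sum_{T\subset S}(-1)^{|S\setminus T|}A^T$ be the Hoeffding components of $A$ [21]. Fix $i$ and $z\in\Gamma_0$. Let $g(t)$ be the integral of $\partial_iA$, with its $i$-th coordinate fixed at $z_i$, against
$$
\bigotimes_{j\ne i}\big(\nu_j+t(\delta_{z_j}-\nu_j)\big).
$$
Then $g$ is a polynomial and $g(1)=\partial_iA(z)$.

The $k$-th Taylor coefficient of $g$ at any $t_0\in[0,1]$ is a sum over sets $S\ni i$ of size $k+1$. The term for $S$ is an average of mixed differences of $\partial_iA$ in the variables $S\setminus\{i\}$, all taken inside $\Gamma_0$. By (2.9), its modulus is at most $B(7/\eta)^k/\omega(S)$. At $t_0=0$ it equals $\partial_iA_S(z)$.

By (2.8), the $k$-th coefficient is at most $B\Xi^k$. Hence $|g|\le2B$ within distance $\vartheta$ of $[0,1]$, and Lemma 2.6 gives
$$
\Big|\partial_iA(z)-\sum_{S\ni i,\ |S|\le L+1}b_{L,|S|-1}\,\partial_iA_S(z)\Big|\le Ce^{-cL}.
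$$
By (2.8) again, the sets outside $\mathcal S_L$ contribute at most $(2\Xi)^{-L}B\sum_{k\le L}\Xi^k\le2^{1-L}B$. Expanding the remaining $A_S$ produces the coefficients (2.16). $\square$

We now define the estimator. Take integers $L\le L'<J$. For $T\in\mathcal S_L$ and $\alpha\in\mathbb N^T$ with $1\le|\alpha|\le L'+1$, the $t$-th observation gives
$$
\hat p_{t,T,\alpha}=-h^{1-|\alpha|}\,Y_{t,i(\alpha)}\,\psi_{T,\alpha}\Big(\frac{(z_t-a_t)_T}h\Big)\prod_{j\in T}\frac{\mathbf 1\{|z_{t,j}-a_{t,j}|\le h\}}{2h\,\nu_{t,j}(z_{t,j})}.
$$
Set
$$
\bar A_t(z)=\sum_Tc_T\sum_\alpha b_{L',|\alpha|-1}\,\hat p_{t,T,\alpha}\,(z-a_t)^\alpha,\qquad\bar A=\frac1n\sum_{t=1}^n\bar A_t .\tag{2.17}
$$

**Proposition 2.9.** *Assume the hypotheses of Theorem 2.2, and let $\varepsilon',\delta'\in(0,1/2]$. One can choose $L,L',J$ of order $\log(1/\varepsilon')$ so that the following holds. If $n\ge(\varepsilon')^{-C}\log(1/\delta')$ and $\zeta\le(\varepsilon')^C$, then for each $i\in\mathcal C$,*
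$$
\mathbb P\Big(\sup_{\Gamma_0}|\partial_i\bar A-\partial_iA|>\varepsilon'\Big)\le\delta'.
$$

*Proof.* Condition on $\mathcal F_{t-1}$ and define $A^T$ using $\nu=\nu_t$. By Proposition 2.5, $\nabla A^T$ is holomorphic and bounded by $B$ within distance $\eta$ of $\prod_{j\in T}I_j$.

The product in $\hat p_{t,T,\alpha}$ reweights the coordinates in $T$ to the uniform law on a cube of half-width $h$. It leaves the law of the other coordinates unchanged. Thus (2.5) and Lemma 2.7 give
$$
\Big|\mathbb E[\hat p_{t,T,\alpha}\mid\mathcal F_{t-1}]-\frac{\partial^\alpha A^T(a_t)}{\alpha!}\Big|\le h^{-L'}\big(B2^{-J}+100^J\zeta\big).
$$

With exact Taylor coefficients, the derivative $\partial_i$ of the inner sum in (2.17) is the sum of Lemma 2.6 for the function $s\mapsto\partial_iA^T(a_t+s(z-a_t))$. It is therefore within $Ce^{-cL'}$ of $\partial_iA^T(z)$ on $\Gamma_0$. Each $T$ carries at most $2^{L+L'+2}$ multi-indices. By Lemma 2.8 and (2.16),
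$$
\sup_{\Gamma_0}\big|\mathbb E[\partial_i\bar A_t\mid\mathcal F_{t-1}]-\partial_iA\big|\le Ce^{-cL}+e^{CL}e^{-cL'}+e^{CL'}2^{-J}+e^{CJ}\zeta .
$$
Choose $L'$ to be a large constant multiple of $L$, and then $J$ a large constant multiple of $L'$. The right side becomes at most $Ce^{-cL}+e^{CL}\zeta$.

The polynomial $\partial_i\bar A_t$ lies in the span of a fixed set of at most $e^{CL}$ monomials of degree at most $L'$. By (2.4) and (2.5), its coefficients are bounded by $e^{CL}$. Apply the Azuma–Hoeffding inequality to each coefficient and take a union bound. With probability at least $1-\delta'$,
$$
\sup_{\Gamma_0}|\partial_i\bar A-\partial_iA|\le Ce^{-cL}+e^{CL}\Big(\zeta+\sqrt{\log(1/\delta')/n}\Big).
$$
Take the least $L\ge1$ with $Ce^{-cL}\le\varepsilon'/2$. $\square$

### 2.5. Convergence analysis outside the sampled box

We first continue the surrogate across barriers of $A$. The next result is deterministic, and its input can be any surrogate, including a neural network.

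**Proposition 2.10.** *Under Assumption 2.1 there is a constant $\theta\in(0,1)$ with the following property. Let $a\in\Gamma_\lambda$, and suppose $|\nabla G-\nabla A|_\infty\le\varepsilon'\le1/2$ on the cube $a+[-h,h]^{\mathcal C}$. Then the polynomial $\mathcal E_aG$ defined in (2.18) satisfies*
$$
|\nabla\mathcal E_aG(z)-\nabla A(z)|_\infty\le C(\varepsilon')^\theta
$$
*for every real $z$ such that the segment $[a,z]$ stays within distance $\eta/2$ of $\Gamma_\lambda$.*

*Proof.* For $T=\operatorname{supp}\alpha$, let $\hat p_\alpha$ be the estimate in (2.15), computed from $G$ with the coordinates outside $T$ fixed at those of $a$. Define
$$
\mathcal E_aG(z)=\sum_{1\le|\alpha|\le L+1,\ \operatorname{supp}\alpha\in\mathcal S_L}b_{L,|\alpha|-1}\,\hat p_\alpha\,(z-a)^\alpha .\tag{2.18}
$$
Note that $|z-a|_\infty\le7$. The error in $\partial_i\mathcal E_aG(z)$ has three sources.

First, $s\mapsto\partial_iA(a+s(z-a))$ is holomorphic and bounded by $B$ within distance $\vartheta$ of $[0,1]$. By Lemma 2.6, the sum (2.18) with exact coefficients and unrestricted supports has error at most $Ce^{-cL}$.

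Second, by (2.9) at $a$, the omitted supports contribute at most $B(7/\eta)^L(2\Xi)^{-2L}\le B2^{-L}$.

Third, at most $e^{CL}$ retained monomials involve $z_i$. By Lemma 2.7, each of their coefficients has error at most $h^{-L}(B2^{-J}+100^J\varepsilon')$.

With $J$ a large constant multiple of $L$, the total is at most $Ce^{-cL}+e^{CL}\varepsilon'$. Choose $L$ to balance these two terms. $\square$

*Proof of Theorem 2.2(i) and (ii).* Apply Proposition 2.9 with $\delta'=\delta/M$. With probability at least $1-\delta$, we have $|\nabla\bar A-\nabla A|_\infty\le\varepsilon'$ on $\Gamma_0$. This box contains the cube of half-width $h$ about $z^0$. The rest of the argument is deterministic.

For (i), take $\hat A=\mathcal E_{z^0}\bar A$ and $\varepsilon'=\varepsilon^C$. All degrees are $O(\log(1/\varepsilon))$, and each CV occurs in at most $\varepsilon^{-C}$ terms. The expectations in (2.18) are integrals of polynomials over cubes and are computed exactly. This gives the operation count.

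For (ii), choose points $z^0,z^1,\dots,z^m$ along the curve, ending at its endpoint, with consecutive distances at most $\eta/4$ and $m\le4\Upsilon/\eta+1$. The cube of half-width $h$ about $z^{k+1}$ lies within distance $\eta/2$ of $z^k$. So Proposition 2.10 applies successively at $z^0,\dots,z^{m-1}$, and the final error is at most $C(\varepsilon')^{\theta^m}$. Take $\varepsilon'=\varepsilon^{C}$, with $C$ depending on $\Upsilon$. $\square$

Near a hidden barrier, zeros of $Z$ may approach the real domain and stop this continuation. We therefore change the CVs in one spatial block at a time and continue $Z$ itself, which stays holomorphic.

*Proof of Theorem 2.2(iii).* *Step 1: reduction to blocks.* We use the cutting argument familiar from thermodynamic limits [22]. Tile $\mathbb Z^D$ by cubes $X$ of side $R>2\ell$. Call $H_j$ a boundary term if the ball of radius $\ell$ about $j$ meets more than one cube. By averaging over shifts of the tiling, we can arrange that there are at most $2D\ell N/R$ boundary terms.

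Let $A_X^\circ(z_X)$ be the free energy of the sites in $X$, keeping only the terms whose ball lies inside $X$. Deleting one term changes a free energy by at most $K$, so $|A-\sum_XA_X^\circ|\le CN/R$.

Let $z^X$ equal $z$ on $X$ and $z^0$ elsewhere. Deleting only the $n_X$ boundary terms that meet $X$ separates $X$ from its complement. The factor from the complement is the same at $z^X$ and at $z^0$. Hence
$$
\big|A(z^X)-A(z^0)-\big(A_X^\circ(z_X)-A_X^\circ(z_X^0)\big)\big|\le2Kn_X .
$$
Each boundary term meets at most $2^D$ cubes. Therefore
$$
\Big|A(z)-A(z^0)-\sum_X\big(A(z^X)-A(z^0)\big)\Big|\le CN/R\qquad(z\in\Gamma).\tag{2.19}
$$

*Step 2: one block.* Suppose $X$ contains $m_X\ge1$ CVs; other blocks contribute zero. Set
$$
g(s)=\frac{Z(z^0+s(z^X-z^0))}{Z(z^0)},\qquad\phi=-\log g,\qquad C_0=2K(2\ell+1)^D .
$$
At most $(2\ell+1)^Dm_X$ terms of $H$ depend on $s$. By Assumption 2.1, $g$ is holomorphic within distance $\vartheta$ of $[0,1]$, with $|g|\le e^{C_0m_X}$, and $g(1)\ge e^{-C_0m_X}$. Since $m_X\le R^D$, Lemma 2.6 with $L=\lceil CR^D\rceil$ shows that $\sum_{k\le L}b_{L,k}g_k$ approximates $g(1)$ with relative error at most $\frac12e^{-R^D}$.

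Call $X$ *good* if $\sup_{\Gamma_0}|\partial_i\bar A-\partial_iA|\le\varepsilon'$ for every $i\in X\cap\mathcal C$. In that case $\bar A$ gives $\phi'$ on $[-h/7,h/7]$ to within $7R^D\varepsilon'$. By Proposition 2.5 at $z^0$, the function $\phi'$ is holomorphic and bounded by $7BR^D$ for $|s|<\eta/7$. Lemma 2.7 in one variable gives estimates of the Taylor coefficients of $\phi$ with
$$
|\hat\phi_k-\phi_k|\le\Delta:=7R^D(7/h)^L\big(B2^{-J}+100^J\varepsilon'\big),\qquad1\le k\le L .
$$

Let $\hat g_k$ be the Taylor coefficients of $\exp(-\sum_{k=1}^L\hat\phi_ks^k)$. Up to degree $L$, they agree with those of $g(s)\exp(-\sum_{k=1}^L(\hat\phi_k-\phi_k)s^k)$. Hence
$$
\sum_{k\le L}|\hat g_k-g_k|\le(e^{L\Delta}-1)\sum_{k\le L}|g_k|\le(e^{L\Delta}-1)\,e^{CR^D}.
$$
Choose $J$ to be a large constant multiple of $R^D$, and then $\varepsilon'=e^{-CR^D}$ with $C$ large. Then $\sum_{k\le L}b_{L,k}\hat g_k$ approximates $g(1)$ with relative error at most $e^{-R^D}$.

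Clip this sum to $[e^{-C_0m_X},e^{C_0m_X}]$, and let $\check A_X(z_X)$ be minus its logarithm. For all $z\in\Gamma$, it differs from $A(z^X)-A(z^0)$ by at most $2e^{-R^D}$ if $X$ is good, and by at most $2C_0m_X$ in any case.

*Step 3: summation.* Use Proposition 2.9 with $\delta'=\delta R^{-D-1}$. Each block then fails to be good with probability at most $\delta/R$. By Markov's inequality, with probability at least $1-\delta$, such blocks contain at most $M/R$ CVs in total.

By (2.19), $\check A=\sum_X\check A_X$ then has error at most $CN/R$ on $\Gamma$. Take $R=\lceil C/\varepsilon\rceil$. The requirements of Proposition 2.9 follow from those in (iii). $\square$

**Algorithm 1** (reconstruction from local data).

1. Run any $\sigma$-spread sampler in $\Gamma_0$ and record $(\nu_t,a_t,z_t,Y_t)$.
2. Form the polynomial $\bar A$ by (2.17).
3. For forces in the accessible region, apply (2.18) at $z^0$, and repeat along the path if it is curved.
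4. For free energies on all of $\Gamma$, sum the block estimates $\check A_X$.

### 2.6. Related methods

The closest sample complexity results concern learning local observables within a phase of matter [23, 24, 25]. In particular, Onorati, Rouzé, Stilck França and Watson [25] obtain uniform accuracy from a number of samples that is polylogarithmic in the system size and quasi-polynomial in $1/\varepsilon$. Their samples are spread over the whole parameter box, and correlations must decay throughout it. Theorem 2.2 differs in three respects: (I) the samples may be adaptive and confined to a small box; (II) the accessible region may be unknown and need not be a box, and the cost there is polynomial in $1/\varepsilon$; (III) free energies are recovered beyond phase transitions. On the other hand, those works cover quantum systems and do not assume analyticity.

Classical routes to analyticity use mixing conditions that are uniform over subregions and boundary conditions [26, 12]. Haller and Kennedy [27] showed that such conditions on constrained systems make a coarse-grained Hamiltonian quasi-local. Analyticity has also been derived from weak mixing for the Ising model [28], and from spectral gaps for repulsive point processes [29]. Proposition 2.5 uses (2.3) for one measure only. Its weights $\omega$ are what keep the number of retained clusters polynomial in $1/\varepsilon$.

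The idea that data from one metastable state can identify a whole model appears in [30], for discrete models whose parameters are learned from sampled configurations. Here only forces are observed, and the FES generally contains interactions of all orders and ranges.

## 3. Examples and lower bounds

In this section the observations are $Y_t=F(z_t)+\xi_t$, where the $\xi_t$ are independent and uniform on $[-1,1]^{\mathcal C}$. They satisfy (2.5) with $\zeta=0$. The bounds apply to all adaptive methods that sample in $\Gamma_0=[-h_0,h_0]^{\mathcal C}$. They do not restrict methods that also see $H$ or the microscopic configurations.

### 3.1. Independent collective variables

**Proposition 3.1.** *Let $\varepsilon\le1/4$ and $0<h_0\le\pi$. There is a family of systems with $K=6$, $\rho_*=\lambda=1$ and $\Gamma_\lambda=\Gamma$ for which the following holds. Any method that, for each system in the family, recovers $F$ on $\Gamma$ to accuracy $\varepsilon$ with probability at least $3/4$ needs*
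$$
n\ge\tfrac14\,\varepsilon^{-1-\log(\pi/h_0)}\log M .
$$

*Proof.* Let $k=\lceil\log(1/\varepsilon)\rceil$. For independent uniform signs $s_j$, set
$$
H_j=-\frac{2\pi\varepsilon s_j}{k+1}\Big(\frac{z_j}\pi\Big)^{k+1},\qquad\text{so that}\qquad F_j=2\varepsilon s_j\Big(\frac{z_j}\pi\Big)^k .
$$
Then $|H_j|\le6$ on the required neighborhood, and $\mu_z$ is uniform on the torus, so (2.3) holds with $\lambda=1$.

An observation $Y_{t,j}$ either reveals $s_j$ or has the same likelihood under both signs. It reveals $s_j$ only if $\operatorname{sign}(F_j(z_t))\,\xi_{t,j}>1-2p$, where $p=2\varepsilon^{1+\log(\pi/h_0)}\le1/2$ and $\operatorname{sign}0=1$. These events are independent and have probability $p$.

If $n\le(\log M)/(2p)$, then $(1-p)^n\ge1/M$. So with probability at least $1-e^{-1}$, some sign is never revealed. An $\varepsilon$-accurate force at $(\pi,\dots,\pi)$ determines all the signs. The method therefore fails with probability at least $(1-e^{-1})/2>1/4$. $\square$

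Thus exploration still pays: the exponent in Theorem 2.2(i) must grow without bound as the sampled box shrinks.

### 3.2. A two-dimensional system with a hidden barrier

We use the weak-coupling criterion [31]. Consider a product of copies of a smooth positive measure on $\mathbb T$, perturbed by interactions of range $\ell$. If their $C^2$ norms are below a threshold depending only on that measure, $D$ and $\ell$, then (2.3) holds with $\lambda$ independent of $\Lambda$.

**Proposition 3.2.** *For $D=2$ there are fixed $\ell,K,\rho_*,\lambda,h_0$ such that, for every small $\varepsilon$, two systems satisfy Assumption 2.1 and $\Gamma_0\subset\Gamma_\lambda$ and have the following property. Any method that attains the accuracy of Theorem 2.2(iii) for both, with probability at least $3/4$, needs $n\ge e^{c/\varepsilon}$.*

*Proof.* Let $P=\lfloor1/(6\varepsilon)\rfloor$. On $\mathbb Z_{2P}\times\{1,\dots,P\}$, take all horizontal edges, and the vertical edges from $(x,y)$ to $(x,y+1)$ with $x+y$ even. This is a honeycomb cylinder of maximum degree three, with hexagonal faces and two end faces. Interleaving the columns embeds it in $\mathbb Z^2$ with edges of length at most two. Every site carries a CV, so $M=N=2P^2$.

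Let $s^+_{uv}=1$ on all edges. Let $s^-_{uv}=-1$ on the edges between columns $0$ and $1$, and $s^-_{uv}=1$ elsewhere. Define
$$
e^{-H^\pm}=\prod_ue^{\kappa\cos^2r_u}\prod_{uv}\Big(1+0.95\,s_{uv}^\pm\frac{z_uz_v}{\pi^2}\cos r_u\cos r_v\Big),
$$
where $\kappa$ is chosen so that $\cos^2r$ has mean $0.95$ under the one-site weight. Assumption 2.1 holds for a small fixed $\rho_*$. The weak-coupling criterion gives $\Gamma_0\subset\Gamma_\lambda$ for a small fixed $h_0$. We also take $h_0\le\eta/2$.

Expand the product over edges, as in [32]. Only unions $E$ of disjoint cycles survive integration. With $x_0=0.95^2$ and a common constant of proportionality,
$$
Z^\pm(z)\propto\sum_E\prod_{uv\in E}x_0s_{uv}^\pm\frac{z_uz_v}{\pi^2}.\tag{3.1}
$$
The two sums differ only in terms containing a cycle that winds around the cylinder. Such terms have degree at least $4P$, so $F^+-F^-$ vanishes to order $4P-1$ at the origin. Proposition 2.5 and the Schwarz lemma give $|F^+-F^-|_\infty\le4B\,2^{-4P}$ on $\Gamma_0$. The two laws of the data are therefore within total variation distance $2BnM2^{-4P}$.

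At $z^*=(\pi,\dots,\pi)$, the sum (3.1) is the high-temperature expansion of an Ising model. Up to a common factor, it equals a sum over spin configurations with weight $q=(1-x_0)/(1+x_0)<1/19$ per unsatisfied edge. For $s^+$, the possible sets of unsatisfied edges are exactly the even subgraphs of the dual graph. For $s^-$, they are the dual subgraphs whose degree is odd exactly at the two end faces. Each set arises from two spin configurations.

A subgraph of the second kind contains a self-avoiding path between the end faces, of some length $k\ge P$. Removing this path leaves an even subgraph. There are at most $2P\,5^{k-1}$ such paths, so Peierls' argument gives
$$
\frac{Z^-(z^*)}{Z^+(z^*)}\le\sum_{k\ge P}2P\,5^{k-1}19^{-k}\le2^{-P}.
$$

The two free energies agree at the origin and differ at $z^*$ by at least $P\log2>2\varepsilon N$. No output is accurate for both systems, so the total variation distance must be at least $1/2$. This forces $n\ge2^{4P}/(8BP^2)\ge e^{c/\varepsilon}$. $\square$

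## 4. Conclusions

For uniformly analytic finite-range systems, mean forces from one box where the restrained dynamics equilibrates quickly determine the FES far outside that box. Along accessible paths of bounded length, the number of simulations is polynomial in the inverse accuracy and logarithmic in the number of CVs. Beyond hidden barriers, the free energy per coordinate is still recovered from a number of simulations independent of the system size, but the cost in accuracy can be exponential. These guarantees hold for CAS walkers with any drift, provided that they are kept in such a box and their data are processed by Algorithm 1.

The constants in our proofs are very large and depend on the interaction strength, hence on the temperature. We make no claim about practical efficiency, or about training a neural network on the same data. Long-range forces and mobile solvent fall outside Assumption 2.1. The optimal dependence on $\varepsilon$ in Theorem 2.2(iii) remains open; for $D=2$ it lies between $e^{c/\varepsilon}$ and $\exp(C\varepsilon^{-2})$.
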